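\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\Sq}{\mathsf{Sq}}

\title{A One-Round Proof of the Cancellation-Free Bounds\\ for Constrained SquareCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the constrained SquareCB algorithm of \citet{pandit2026} for $K$-armed contextual bandits with a budget on the expected cost. For a Slater margin $\delta$ and regression error $\Reg_{\Sq}(T)$, they bound its cancellation-free regret by $O(\sqrt{KT\,\Reg_{\Sq}(T)}/\delta)$ and its cancellation-free violation by $O(\sqrt{KT\,\Reg_{\Sq}(T)})$. We give a simpler, self-contained proof. One use of the AM--GM inequality bounds the duality gap of the true Lagrangian in each round, and three substitutions then bound that round's regret and violation. The proof needs no strong duality and uses concentration once. It keeps the algorithm, parameters and assumptions unchanged, covers per-context budgets with adversarial contexts, and gives smaller explicit bounds with a smaller failure probability.
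\end{abstract}

\section{Introduction}\label{sec:intro}

A contextual bandit learner sees a context, picks an action, and learns the outcome of that action alone. In the constrained version, the outcome has two parts, a loss to be minimized and a cost whose expectation should stay within a budget $b$ \citep{slivkins2023,guo2024}. When the cost measures safety, a cautious round does not make up for a reckless one. It is then natural to add up only the positive parts of the excess cost and of the excess loss. Bounds on these sums are called \emph{cancellation-free}.

\paragraph{Regression oracles and the rectified weight.}
SquareCB \citep{foster2020} explores by inverse-gap weighting (IGW) on the predictions of a regression oracle. \citet{pandit2026} apply it to the predicted loss plus a multiple of the predicted cost, and solve for the multiple afresh in each round. Their main result is that both cancellation-free sums grow as $\sqrt{KT\,\Reg_{\Sq}(T)}$, with an extra factor $1/\delta$ for the regret.

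Their proof first bounds a signed, cumulative Lagrangian regret. It extracts the violation by a case analysis, at the price of a second error term that needs its own estimate. It then separates violation from regret using strong duality and a bound on the optimal multiplier. A further use of that multiplier removes the cancellations from the regret. Four martingale bounds are applied along the way.

\paragraph{Our approach.}
We never form a signed sum. Let $L(\pi,\lambda)=V_r^\pi+\lambda(V_c^\pi-b)$ be the true Lagrangian, and let $p_t$ and $\mu_t\in[0,2/\delta]$ be the policy and weight of round $t$. We prove the deterministic inequality
\[
 L(p_t,\lambda)-L(\pi,\mu_t)\le G_t
 \qquad\text{for every policy $\pi$ and every }\lambda\in[0,2/\delta],
\]
where $G_t\ge0$ is the usual one-round SquareCB bound. The standard IGW inequality gives the case $\lambda=\mu_t$. Our observation is that it has enough slack to let $\lambda$ vary for free. Comparing with the optimal policy now bounds the regret of the round by $G_t$. Comparing with $p_t$ itself, or with the Slater policy, bounds its violation by $\delta G_t$.

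\paragraph{Contributions.}
The algorithm and the rates are those of \citet{pandit2026}. We contribute the following.
\begin{itemize}
\item A proof of their regret and violation theorems from three short lemmas (Theorem~\ref{thm:main}). It uses no optimal multiplier, exact-penalty inequality, extraction lemma, second error term, Azuma--Hoeffding bound, or monotonicity of the estimated cost in the weight.
\item Sharper statements. Only the first term of each of their bounds remains, and the failure probability drops from $5\zeta$ to $2\zeta$. The same proof gives their per-context theorem (Theorem~\ref{thm:ctx}).
\end{itemize}

\subsection{Related Work}

IGW goes back to \citet{abe1999}, and our Lemma~\ref{lem:igw} is a small strengthening of Lemma~3 of \citet{foster2020}. The closest argument to ours is the hinge-loss IGW inequality of \citet{sarkar2026}, which contains the same AM--GM step and the same use of $q_a^2\le q_a$. Their inequality is derived from the KKT conditions of a log-barrier program. It concerns feasible comparators and the \emph{predicted} violation, and it carries an additional root-mean-square error term. Combining it with a virtual queue, adaptive learning rates and an exponential potential, they handle per-context constraints without Slater's condition. That result is incomparable with the one proved here: the algorithm differs, the regret is signed, and the violation has an extra factor $\log T$.

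Bounding each episode before summing is an established route to positive-part guarantees in constrained MDPs \citep{ghosh2024,stradi2024,zhou2026}. Those analyses rest on optimistic estimates, which a square-loss oracle does not supply. \citet{zhou2026} also bisects on a weight without using monotonicity. Testing a Lagrangian inequality at a Slater point is classical \citep[see, e.g.,][]{nedic2009}, and \citet{hait2026} transfer a duality-gap bound from an estimated matrix game to the true one. None of these results is assumed below.

\section{Problem Setup}\label{sec:setup}

\paragraph{Protocol.}
The model is that of \citet{pandit2026}. In round $t=1,\dots,T$, a context $x_t$ is drawn from a known distribution $\cD$, independently of the history $\cF_{t-1}$. The learner draws an action $a_t\in[K]$ from $p_t(\cdot\mid x_t)$ and sees its loss and cost. Both lie in $[0,1]$, and their unknown conditional means are $f_r^*(x_t,a_t)$ and $f_c^*(x_t,a_t)$.

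\paragraph{Policies and values.}
A policy $\pi$ assigns a distribution on $[K]$ to each context. For $g\in\{r,c\}$ put $V_g^\pi=\E_{x\sim\cD}\E_{a\sim\pi(\cdot\mid x)}f_g^*(x,a)\in[0,1]$. The benchmark $\pi^*$ minimizes $V_r^\pi$ subject to $V_c^\pi\le b$.

\paragraph{Performance measures.}
With $z^+=\max\{z,0\}$, let
\[
 \Reg_r^+(T)=\sum_{t=1}^T\bigl(V_r^{p_t}-V_r^{\pi^*}\bigr)^+,
 \qquad
 \Viol(T)=\sum_{t=1}^T\bigl(V_c^{p_t}-b\bigr)^+ .
\]
The signed regret $\Reg_r(T)=\sum_t(V_r^{p_t}-V_r^{\pi^*})$ is at most $\Reg_r^+(T)$.

\paragraph{Regression oracles.}
Two oracles supply $\cF_{t-1}$-measurable estimates $\hat f_r^t,\hat f_c^t$ with values in $[0,1]$. In round $t$, $\hat V_c^\pi$ denotes $V_c^\pi$ with $\hat f_c^t$ in place of $f_c^*$.

\begin{assumption}[Oracle accuracy]\label{ass:oracle}
On an event of probability at least $1-\zeta$, we have $\sum_{t=1}^T(\hat f_g^t-f_g^*)^2(x_t,a_t)\le\Reg_{\Sq}^g(T)$ for both $g\in\{r,c\}$.
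\end{assumption}

\begin{assumption}[Slater]\label{ass:slater}
Some policy $\pi^s$ satisfies $V_c^{\pi^s}\le b-\delta$, where $\delta\in(0,1]$.
\end{assumption}

\citet{pandit2026} also assume realizability, whose only role is to make Assumption~\ref{ass:oracle} attainable.

\paragraph{Parameters.}
We keep their tuning:
\[
 \Lambda=\frac2\delta,\qquad
 U_g=2\Reg_{\Sq}^g(T)+2\log\frac1\zeta,\qquad
 U=U_r+\Lambda^2U_c,\qquad
 \gamma=2\sqrt{\frac{KT}{U}} .
\]
Rates are expressed through $\Reg_{\Sq}(T)=\max_g\Reg_{\Sq}^g(T)+\log(1/\zeta)$. The analysis tracks a single error,
\[
 e_t=\E_{x\sim\cD}\E_{a\sim p_t(\cdot\mid x)}\,s_t(x,a),
 \qquad\text{where}\quad
 s_t=(f_r^*-\hat f_r^t)^2+\Lambda^2(f_c^*-\hat f_c^t)^2 .
\]

\begin{lemma}[Total error]\label{lem:oracle}
If Assumption~\ref{ass:oracle} holds and each $p_t$ is $\cF_{t-1}$-measurable, then $\sum_{t=1}^Te_t\le U$ with probability at least $1-2\zeta$.
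\end{lemma}

The standard proof is in Appendix~\ref{app:oracle}. This is the only probabilistic step.

\section{The Algorithm}\label{sec:algo}

We recall how \citet{pandit2026} choose $p_t$.

\subsection{From scores to distributions}

Let $\hat y\in\mathbb{R}^K$ be a score vector, with gaps $\Delta_a=\hat y_a-\min_{a'}\hat y_{a'}$. An \emph{IGW distribution} for $\hat y$ selects one minimizer as the \emph{leader}, gives every other action probability $1/(K+\gamma\Delta_a)$, and gives the leader the rest.

For a weight $\mu$, the policies $p_t^{(\mu)}$ and $\bar p_t^{(\mu)}$ play, at each $x$, an IGW distribution for the scores $\hat f_r^t(x,\cdot)+\mu\hat f_c^t(x,\cdot)$. The leader of $p_t^{(\mu)}$ is the minimizer with the least predicted cost, and the leader of $\bar p_t^{(\mu)}$ is the one with the greatest. Any remaining tie is between actions with identical predictions and is broken by index. Let $g_t(\mu)$ be the value of $\hat V_c$ at $p_t^{(\mu)}$.

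\subsection{The rectified weight}

\begin{definition}[\citealp{pandit2026}]\label{def:alg}
The pair $(\mu_t,p_t)$ is
\begin{enumerate}
\item $(0,p_t^{(0)})$, if $g_t(0)\le b$;
\item otherwise $(\Lambda,p_t^{(\Lambda)})$, if $g_t(\Lambda)>b$;
\item otherwise $\mu_t=\inf\{\mu\in[0,\Lambda]:g_t(\mu)\le b\}$, together with a mixture $p_t$ of $p_t^{(\mu_t)}$ and $\bar p_t^{(\mu_t)}$ that has $\hat V_c^{p_t}=b$.
\end{enumerate}
\end{definition}

\begin{proposition}[Existence]\label{prop:exist}
The mixture in the third case exists.
\end{proposition}

Appendix~\ref{app:exist} checks this by taking one-sided limits. The pair $(\mu_t,p_t)$ is a function of the estimates, so it is $\cF_{t-1}$-measurable. By definition, $\hat V_c^{p_t}<b$ forces $\mu_t=0$, and $\hat V_c^{p_t}>b$ forces $\mu_t=\Lambda$. That is,
\begin{equation}\label{eq:slack}
 (\lambda-\mu_t)\bigl(\hat V_c^{p_t}-b\bigr)\le0\qquad\text{for all }\lambda\in[0,\Lambda].
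\end{equation}

\section{The SquareCB Guarantee}\label{sec:scb}

When $p$ is compared with another distribution $q$, a prediction error at action $a$ normally enters with coefficient $|p_a-q_a|$. The SquareCB bound survives, with the same constants, if this coefficient is raised to $\max\{p_a,q_a\}$.

\begin{lemma}[IGW inequality]\label{lem:igw}
Let $p$ be a mixture of IGW distributions for $\hat y\in\mathbb{R}^K$. For every distribution $q$ on $[K]$ and every $z\in\mathbb{R}^K$,
\[
 \sum_a\Bigl[(p_a-q_a)\hat y_a+\max\{p_a,q_a\}\,z_a\Bigr]
 \le\frac{2K}{\gamma}+\frac\gamma4\sum_ap_az_a^2 .
\]
\end{lemma}

\begin{proof}
A leader has gap $0$ and probability at least $1/K$. Hence every IGW distribution, and so every mixture of them, satisfies
\begin{equation}\label{eq:igw}
 p_a\ge\frac1{K+\gamma\Delta_a}\quad\text{for all }a,
 \qquad\qquad
 \sum_ap_a\Delta_a\le\frac{K-1}{\gamma}.
\end{equation}
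By AM--GM, the bound $\max\{p_a,q_a\}^2\le p_a^2+q_a$, and the first part of \eqref{eq:igw},
\[
 \max\{p_a,q_a\}\,z_a-\frac\gamma4p_az_a^2
 \le\frac{p_a^2+q_a}{\gamma p_a}
 \le\frac{p_a+Kq_a}{\gamma}+q_a\Delta_a .
\]
The right side sums to $(K+1)/\gamma+\sum_aq_a\Delta_a$. By the second part of \eqref{eq:igw},
$\sum_a(p_a-q_a)\hat y_a=\sum_a(p_a-q_a)\Delta_a\le(K-1)/\gamma-\sum_aq_a\Delta_a$. Add the two bounds.
\end{proof}

\section{One-Round Master Inequality and the Two Bounds}\label{sec:main}

Recall that $L(\pi,\lambda)=V_r^\pi+\lambda(V_c^\pi-b)$.

\begin{lemma}[Duality gap]\label{lem:gap}
In every round, for every policy $\pi$, feasible or not, and every $\lambda\in[0,\Lambda]$,
\begin{equation}\label{eq:gap}
 L(p_t,\lambda)-L(\pi,\mu_t)\le G_t:=\frac{2K}{\gamma}+\frac\gamma2\,e_t .
\end{equation}
\end{lemma}

\begin{proof}
At a context $x$, write $p=p_t(\cdot\mid x)$, $q=\pi(\cdot\mid x)$, $\hat y=(\hat f_r^t+\mu_t\hat f_c^t)(x,\cdot)$ and $d_g=(f_g^*-\hat f_g^t)(x,\cdot)$. Substituting $f_g^*=\hat f_g^t+d_g$, the left side of \eqref{eq:gap} equals
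\[
 (\lambda-\mu_t)\bigl(\hat V_c^{p_t}-b\bigr)
 +\E_{x\sim\cD}\sum_a\Bigl[(p_a-q_a)\hat y_a+(p_a-q_a)d_{r,a}+(\lambda p_a-\mu_tq_a)d_{c,a}\Bigr].
\]
The first term is nonpositive by \eqref{eq:slack}. Two nonnegative numbers differ by at most the larger one, so $|p_a-q_a|\le\max\{p_a,q_a\}$ and $|\lambda p_a-\mu_tq_a|\le\Lambda\max\{p_a,q_a\}$. Now apply Lemma~\ref{lem:igw} with $z_a=|d_{r,a}|+\Lambda|d_{c,a}|$, and use $z_a^2\le2s_t(x,a)$.
\end{proof}

\begin{theorem}[Cancellation-free regret and violation]\label{thm:main}
Let $R=2\sqrt{KT(U_r+\Lambda^2U_c)}$. Under Assumptions~\ref{ass:oracle} and~\ref{ass:slater}, with probability at least $1-2\zeta$,
\[
 \Reg_r(T)\le\Reg_r^+(T)\le R,
 \qquad
 \Viol(T)\le\delta R .
\]
Moreover, $\delta R\le2\sqrt{10\,KT\,\Reg_{\Sq}(T)}$.
\end{theorem}

\begin{proof}
Fix $t$. Taking $(\pi,\lambda)=(\pi^*,0)$ in \eqref{eq:gap} gives $V_r^{p_t}-V_r^{\pi^*}\le G_t$, because $L(\pi^*,\mu_t)\le V_r^{\pi^*}$. Next suppose that $v=V_c^{p_t}-b$ is positive.
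\begin{itemize}
\item If $\mu_t\le1/\delta$, take $(\pi,\lambda)=(p_t,\Lambda)$. Then $G_t\ge(\Lambda-\mu_t)v\ge v/\delta$.
\item If $\mu_t>1/\delta$, take $(\pi,\lambda)=(\pi^s,\Lambda)$. Since $L(\pi^s,\mu_t)\le1-\mu_t\delta<0$, we get $G_t\ge L(p_t,\Lambda)\ge v/\delta$.
\end{itemize}
As $G_t\ge0$, every round therefore satisfies
\begin{equation}\label{eq:round}
 \bigl(V_r^{p_t}-V_r^{\pi^*}\bigr)^+\le G_t,
 \qquad
 \bigl(V_c^{p_t}-b\bigr)^+\le\delta G_t .
\end{equation}
On the event of Lemma~\ref{lem:oracle}, $\sum_tG_t\le2KT/\gamma+\gamma U/2=R$. The last claim follows from $\delta^2U=\delta^2U_r+4U_c\le10\,\Reg_{\Sq}(T)$.
\end{proof}

For comparison, put $R_T=R+(1+\Lambda)\sqrt{2T\log(1/\zeta)}$ and $E_c=\sqrt{T(2U_c+2\log(1/\zeta))}$. The bounds of \citet[Section~5]{pandit2026} hold with probability $1-5\zeta$ and read
\[
 \Viol(T)\le\delta R_T+4E_c,\qquad
 \Reg_r(T)\le R_T+2\Lambda E_c,\qquad
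 \Reg_r^+(T)\le2R_T+4\Lambda E_c .
\]
Theorem~\ref{thm:main} implies all three. The next two remarks recover their side statements and are not needed for the theorem.

\begin{remark}[Signed and positive regret]
They reach the third bound through $\Reg_r^+(T)\le\Reg_r(T)+\Viol(T)/\delta$, which also needs no duality. Let $u=V_r^{p_t}-V_r^{\pi^*}$ and $v=(V_c^{p_t}-b)^+$. The policy $(\delta p_t+v\pi^s)/(\delta+v)$ is feasible, so $0\le\delta u+v(V_r^{\pi^s}-V_r^{\pi^*})\le\delta u+v$. Hence $u^+\le u+v/\delta$.
\end{remark}

\begin{remark}[Finite precision]
In the third case of Definition~\ref{def:alg}, $n$ bisection steps give weights $\mu'<\mu''$ at distance $h=\Lambda2^{-n}$ with $g_t(\mu')>b\ge g_t(\mu'')$. Set $\mu_t=\mu''$ and play a mixture of $p_t^{(\mu')}$ and $p_t^{(\mu'')}$ with $|\hat V_c^{p_t}-b|\le\eta_t$. The gaps at the two weights differ by at most $h$. So the first part of \eqref{eq:igw} holds with $\Delta_a+h$ in place of $\Delta_a$, the second holds up to $h$, and \eqref{eq:slack} holds up to $\Lambda\eta_t$. This adds $2h+\Lambda\eta_t$ to $G_t$, and the regret and violation bounds hold with $R+2Th+\Lambda\sum_t\eta_t$ in place of $R$.
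\end{remark}

\section{Per-Context Constraints}\label{sec:ctx}

Now let an adaptive adversary choose the contexts. In round $t$ the algorithm follows Definition~\ref{def:alg} with $\cD$ replaced by the point mass at $x_t$. Let $\mathrm{OPT}(x)$ be the least value of $\langle q,f_r^*(x,\cdot)\rangle$ over distributions $q$ with $\langle q,f_c^*(x,\cdot)\rangle\le b$, and abbreviate $p_t(\cdot\mid x_t)$ to $p_t$.

\begin{theorem}[Per-context bounds]\label{thm:ctx}
Suppose that Assumption~\ref{ass:oracle} holds and that each context $x$ admits a distribution $q$ with $\langle q,f_c^*(x,\cdot)\rangle\le b-\delta$. With probability at least $1-2\zeta$,
\[
 \sum_{t=1}^T\bigl(\langle p_t,f_r^*(x_t,\cdot)\rangle-\mathrm{OPT}(x_t)\bigr)^+\le R,
 \qquad
 \sum_{t=1}^T\bigl(\langle p_t,f_c^*(x_t,\cdot)\rangle-b\bigr)^+\le\delta R .
\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:round} is deterministic and holds for any context distribution that satisfies Assumption~\ref{ass:slater}. Applied to the point mass at $x_t$, it bounds the two summands by $G_t$ and $\delta G_t$, where now $e_t=\E_{a\sim p_t}s_t(x_t,a)$. This is the conditional mean of $s_t(x_t,a_t)$ given $\sigma(\cF_{t-1},x_t)$. The proof of Lemma~\ref{lem:oracle} thus applies with that $\sigma$-field in place of $\cF_{t-1}$, and again $\sum_tG_t\le R$.
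\end{proof}

The corresponding bounds of \citet[Section~6]{pandit2026} are $R+2\Lambda\sqrt{TU_c}$ for the signed regret and $\delta R+4\sqrt{TU_c}$ for the violation, with probability $1-3\zeta$.

\section{Conclusion}

In each round, the policy and the rectified weight of constrained SquareCB form an approximate saddle point of the true Lagrangian, with the ordinary SquareCB error. Both cancellation-free guarantees follow from this fact by substitution, for average and for per-context budgets. The proof uses the algorithm only through \eqref{eq:slack} and \eqref{eq:igw}, so it applies to any rule that builds a pair $(\mu_t,p_t)$ with these properties from the current estimates.

\appendix

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

We use the standard exponential supermartingale that \citet{pandit2026} also use, but apply it only to the combined error.

\begin{proof}
Let $Y_t=s_t(x_t,a_t)/(1+\Lambda^2)\in[0,1]$. Its conditional mean given $\cF_{t-1}$ is $m_t=e_t/(1+\Lambda^2)$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, we have $\E[\exp(-Y_t)\mid\cF_{t-1}]\le\exp(-m_t/2)$, and hence $\E\exp\bigl(\sum_t(m_t/2-Y_t)\bigr)\le1$. By Markov's inequality, $\sum_tm_t\le2\sum_tY_t+2\log(1/\zeta)$ with probability at least $1-\zeta$. If the event of Assumption~\ref{ass:oracle} also holds, multiplying by $1+\Lambda^2$ gives
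\[
 \sum_te_t\le2\Reg_{\Sq}^r(T)+2\Lambda^2\Reg_{\Sq}^c(T)+2(1+\Lambda^2)\log(1/\zeta)=U.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

\begin{proof}
At a fixed context, the scores are $K$ affine functions of the weight, whose slopes are the predicted costs. Among those that are minimal at $\mu$, the one of least slope leads just to the right of $\mu$, and the one of greatest slope leads just to the left. For a fixed leader, the IGW probabilities are continuous in the weight. Thus $p_t^{(\nu)}$ tends pointwise to $p_t^{(\mu)}$ as $\nu\downarrow\mu$ and to $\bar p_t^{(\mu)}$ as $\nu\uparrow\mu$. By bounded convergence, the estimated costs converge too.

In the third case, the set defining $\mu_t$ contains $\Lambda$, and the right limit gives $g_t(\mu_t)\le b$. Hence $\mu_t>0$. Since $g_t>b$ on $[0,\mu_t)$, the left limit shows that $\bar p_t^{(\mu_t)}$ has estimated cost at least $b$. As $\hat V_c$ is linear, some mixture of the two policies has estimated cost exactly $b$.
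\end{proof}

\end{document}
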